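# HOW MANY MULTIPLIERS DOES A LOCAL K-FUNCTION NEED? THE ROLES OF QUADRATIC GROWTH AND STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Lưu's paper [1] contains optimality conditions of two kinds. Its Theorem 2.2 and Corollary 2.2 build a local K-function, in the sense of Ioffe and Tikhomirov [2], from one uniformly positive multiplier whose Lagrangian has a coercive second derivative. Its Theorems 4.2–4.4 belong to the theory of Levitin, Milyutin and Osmolovskii [3] (see also [4], [5]) and use a whole set of multipliers. Examples of Arutyunov [6] and Anitescu [7] show that this set cannot in general be replaced by one of its points. Later work gives rank conditions under which it can; see [8], [9], [10] and the review in [11]. Without such conditions one can still use the vertices of the multiplier polytope, of which there are at most $2^{k+1}$ for $k$ inequality constraints. We know of no earlier estimate of what coercivity and positivity save.

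We give such an estimate and show that it is sharp. Consider a $C^2$ problem in a Hilbert space, with $k$ inequality constraints and a regular equality constraint. Normalize the reduced Hessians to have norm at most one, and the scalar multipliers to have sum one. Suppose that the second-order sufficient condition with direction-dependent multipliers holds with constant $\delta$, and that strict complementarity fails for at most $d$ indices. Put

$$\Psi(k,d,\delta)=\tau\log\Big(2+\frac d\tau\Big),\qquad \tau=\frac{\log k}{\delta^2}.\tag{1.1}$$

In Section 2 we prove that $e^{C\Psi}$ multipliers suffice, whatever the dimension. In Section 3 we construct quadratic problems that need $e^{c\Psi}$ multipliers, even for the necessary condition. This lower bound holds for large $k$, all $d\le k$, and $k^{-\theta}\le\delta\le10^{-6}$, with any fixed $\theta<1/2$. Section 4 transfers both bounds to K-functions of the type considered in [1].

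Thus, for a fixed small $\delta$, the worst-case number of multipliers is polynomial in $k$ under strict complementarity. It remains polynomial exactly when $d=O(\log k)$, and it is $k^{\Theta(\log k)}$ when $d$ is unrestricted. For non-Hilbert norms it can be exponential even when $d=0$.

The upper bound borrows two ideas. One is to reweight a measure so that its covariance becomes small, as in Barak, Kothari and Steurer [12] and Eldan [13]. The other is Gaussian rounding of quadratic maps; see Barvinok [14]. Gaussian rounding alone would leave the critical cone. We avoid this by optimizing the reweighting jointly with a regression on the $d$ degenerate directions, which also gives the sharp dependence on $d$.

## 2. A SECOND-ORDER CONDITION WITH FEW MULTIPLIERS FOR PROBLEM (I)

Let $X$ be a real Hilbert space and $Y$ a real Banach space. We study the problem

$$\text{(I)}\qquad\begin{cases}f_0(x)\to\inf,\\ f_i(x)\le0,\quad i=1,\dots,k,\\ G(x)=0,\end{cases}$$

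near a point $x_0\in X$, where $G$ takes values in $Y$. After dropping inactive constraints and subtracting a constant from $f_0$, we have $f_0(x_0)=\dots=f_k(x_0)=0$ and $G(x_0)=0$. For $\lambda=(\alpha_0,\dots,\alpha_k,y^*)$ write

$$\mathcal L(x,\lambda)=\sum_{i=0}^k\alpha_if_i(x)+\langle y^*,G(x)\rangle .$$

The multiplier set and the critical cone are

$$\Omega_0=\Big\{\lambda:\ \alpha_i\ge0,\ \sum_i\alpha_i=1,\ \mathcal L'_x(x_0,\lambda)=0\Big\},$$

$$T=\{\xi\in\operatorname{Ker}G'(x_0):\ f_i'(x_0)\xi\le0,\ i=0,\dots,k\}.$$

**Assumptions.**

(i) The data are of class $C^2$ near $x_0$, $G'(x_0)$ is onto, and $\Omega_0\ne\emptyset$.

Let $G^\dagger$ be the inverse of the restriction of $G'(x_0)$ to the orthogonal complement of its kernel. The reduced Hessians are

$$Q_i(\xi)=f_i''(x_0)(\xi,\xi)-f_i'(x_0)G^\dagger G''(x_0)(\xi,\xi).$$

For $\lambda\in\Omega_0$ we have $y^*=-\sum\alpha_if_i'(x_0)G^\dagger$, so that

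$$Q_\lambda(\xi):=\mathcal L''_{xx}(x_0,\lambda)(\xi,\xi)=\sum_i\alpha_iQ_i(\xi).$$

(ii) $|Q_i(\xi)|\le\|\xi\|^2$ for $\xi\in\operatorname{Ker}G'(x_0)$ and all $i$.

(iii) $\max_{\lambda\in\Omega_0}Q_\lambda(\xi)\ge\delta\|\xi\|^2$ for $\xi\in T$, where $0<\delta\le1$.

Assumption (iii) is the usual sufficient condition for quadratic growth [3], [4]. Assumption (ii) only fixes a common scale for the $f_i$, so $1/\delta$ is a condition number.

**DEFINITION 2.1.** *An index $i$ is degenerate if $\alpha_i=0$ for every $\lambda\in\Omega_0$.*

No index is degenerate exactly when some multiplier has all $\alpha_i>0$. This is strict complementarity, the positivity hypothesis of [1, Corollary 2.2].

We use three standard facts.

* For matrices, $|\operatorname{tr}(M_1\cdots M_r)|\le\prod_j\|M_j\|_r$, where $\|\cdot\|_r$ is the Schatten norm.
* For a standard normal variable $\gamma$ and $|x|\le1/4$, we have $\log\mathbb Ee^{x(\gamma^2-1)}\le2x^2$.
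* Let $\kappa=\sqrt{\log(2n)/t}$ and $s=t\kappa$. If $\log\mathbb Ee^{\pm sZ_i}\le as^2/t$ for $i=1,\dots,n$, then Jensen's inequality gives

$$\mathbb E\max_i|Z_i|\le(1+a)\kappa.\tag{2.1}$$

The following lemma is the main step.

**LEMMA 2.1.** *Let $H_0$ be a closed subspace of codimension at most $d$ in a real Hilbert space $H$, and let $T\subset H$ satisfy $T+H_0=T$. Let $A_1,\dots,A_n$ be self-adjoint operators of norm at most one, and let $0<\varepsilon\le1$. Put*

$$t=(136/\varepsilon)^2\log(2n),\qquad R=rt,$$

*where $r$ is the least even integer with $r\ge\log(2+d/t)$. Then for every finitely supported probability measure $\mu$ on the unit vectors of $T$ there are a probability measure $\nu\le e^R\mu$ and a point $\zeta\in T$ such that*

$$\big|\langle A_i\zeta,\zeta\rangle-\mathbb E_\nu\langle A_i\xi,\xi\rangle\big|\le\varepsilon\qquad(i=1,\dots,n).$$

*Proof.* Passing to the span of $H_0^\perp$ and the support of $\mu$, and compressing the $A_i$, we may assume that $\dim H<\infty$. Let $P$ be the orthogonal projection onto $H_0^\perp$. Let $\mathcal Z$ be the space of maps $z(\xi)=b+BP\xi$, with $b\in H$ and $B$ linear.

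For $m\in H$, $z\in\mathcal Z$ and self-adjoint $U$ with $\|U\|\le2$, define

$$W(\xi)=\|\xi-m-z(\xi)\|^2+\langle(I-U/4)z(\xi),z(\xi)\rangle,$$

$$J(m,z,U)=\log\mathbb E_\mu e^{-RW}-\frac{\operatorname{tr}U^r}{4r}.$$

*1) Choice of $\nu$.* We have $W\ge0$, $J\le0$ and $J(0,0,0)=-R$. To see that $J$ attains its supremum, take a maximizing sequence along which $U_j$ converges and $W_j(\xi)$ converges in $[0,\infty]$ at every support point. The set $F$ of support points with a finite limit is nonempty. Since $I-U_j/4\succeq I/2$, the restrictions $z_j|_F$ are bounded, and hence so are the $m_j$. The restrictions of members of $\mathcal Z$ to $F$ form a finite-dimensional space. Along a subsequence, therefore, $m_j\to m$ and $z_j|_F\to z|_F$ for some $z\in\mathcal Z$. Points outside $F$ contribute zero to the limit of $\mathbb E_\mu e^{-RW_j}$, so the resulting triple is a maximizer.

Fix a maximizer $(m,z,U)$ and put

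$$\nu=\frac{e^{-RW}\mu}{\mathbb E_\mu e^{-RW}}.$$

The denominator is at least $e^J\ge e^{-R}$, so $\nu\le e^R\mu$. From now on $\xi$ has law $\nu$. For any other triple $(m',z',U')$, with associated function $W'$, maximality says that

$$\log\mathbb Ee^{-R(W'-W)}\le\frac{\operatorname{tr}U'^r-\operatorname{tr}U^r}{4r}.\tag{2.2}$$

*2) Linear functionals.* Put $w=\xi-m-z$ and $V=I-U/4$. Apply (2.2) to $(m+b,z,U)$ and to $(m+b,z-b,U)$. This gives

$$\log\mathbb Ee^{2R\langle b,w\rangle}\le R\|b\|^2,\qquad \log\mathbb Ee^{2R\langle Vb,z\rangle}\le R\langle Vb,b\rangle.$$

As $V\succeq I/2$, for all $a\in H$ we obtain

$$\log\mathbb Ee^{\langle a,w\rangle}\le\frac{\|a\|^2}{2R},\qquad\log\mathbb Ee^{\langle a,z\rangle}\le\frac{\|a\|^2}{2R}.\tag{2.3}$$

Expansion at $a=0$ shows that $\mathbb Ew=\mathbb Ez=0$, that $\operatorname{Cov}w\preceq I/R$, and that $\Sigma:=\operatorname{Cov}z\preceq I/R$. In particular $m=\mathbb E\xi$, and $z=BP(\xi-m)$ takes its values in a subspace of dimension at most $d$.

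*3) The regression.* Put $D=I+V$ and

$$y=m+Dz\in\mathcal Z,\qquad v=\xi-y=w-Vz.$$

Differentiating $J$ with respect to $z$ gives

$$\mathbb E\langle v,u\rangle=0\qquad(u\in\mathcal Z).\tag{2.4}$$

The map $Pv=P\xi-Py$ belongs to $\mathcal Z$. Taking $u=Pv$ shows that $v\in H_0$ almost surely.

The space $\mathcal Z$ contains the constants and is stable under composition on the left with linear maps. By (2.4), $v$ is therefore centred and uncorrelated with both $y$ and $Vz$. Writing $\Gamma=\operatorname{Cov}v$ and using $D\succeq I$, we get

$$\Gamma\preceq\operatorname{Cov}w\preceq I/R,\qquad \mathbb E\|y\|^2+\operatorname{tr}\Gamma=1,\qquad\operatorname{tr}\Sigma\le\mathbb E\|Dz\|^2\le1.\tag{2.5}$$

*4) Quadratic functions of $z$.* Let $U'=(R\Sigma)^{1/(r-1)}$, so that $0\preceq U'\preceq I$. Differentiating $J$ along the segment from $U$ to $U'$ gives

$$\operatorname{tr}\big[(U'^{\,r-1}-U^{r-1})(U'-U)\big]\le0.$$

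Let $(u_a',e_a')$ and $(u_b,e_b)$ be the eigenvalues and orthonormal eigenvectors of $U'$ and $U$. The trace equals

$$\sum_{a,b}(u_a'^{\,r-1}-u_b^{r-1})(u'_a-u_b)\langle e'_a,e_b\rangle^2.$$

Since $r-1$ is odd, every term is nonnegative, and so every term vanishes. Hence $U=U'$. It follows that

$$U^{r-1}=R\Sigma,\qquad0\preceq U\preceq I,\qquad\operatorname{tr}U^r\le R,\qquad\|D\|\le2.$$

Let $M$ be self-adjoint with $\|M\|\le1$. Compressing $M$ to the span of the values of $z$ does not change $\langle Mz,z\rangle$. We may thus assume that $\|M\|_r^r\le d\le e^rR$. For $|h|\le1/(er)$, Hölder's inequality gives

$$\operatorname{tr}(U+hM)^r-\operatorname{tr}U^r-rh\operatorname{tr}(U^{r-1}M)\le R\sum_{j\ge2}\binom rj(e|h|)^j\le R(erh)^2.$$

Apply (2.2) to $(m,z,U+hM)$ and put $s=Rh/4$. Since $\operatorname{tr}(U^{r-1}M)=R\,\mathbb E\langle Mz,z\rangle$, we obtain

$$\log\mathbb E\exp\big[s\big(\langle Mz,z\rangle-\mathbb E\langle Mz,z\rangle\big)\big]\le\frac{4e^2rs^2}{R}\le\frac{30s^2}{t}\qquad(|s|\le t/11).\tag{2.6}$$

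*5) Rounding.* Let $g$ be a centred Gaussian vector with covariance $\Gamma$, independent of $\xi$. Then $g\in H_0$, and hence $\zeta:=y+g=\xi-v+g\in T$, almost surely. For $A=A_i$, step 3 shows that $\langle A\zeta,\zeta\rangle-\mathbb E\langle A\xi,\xi\rangle$ is the sum of the four terms

$$2\langle DAm,z\rangle,\qquad\langle DADz,z\rangle-\mathbb E\langle DADz,z\rangle,\qquad2\langle Ay,g\rangle,\qquad\langle Ag,g\rangle-\operatorname{tr}A\Gamma.$$

For each term we bound the expected maximum over $i$ of its absolute value, using (2.1) with $\kappa=\varepsilon/136$.

* The first term contributes at most $6\kappa$, by (2.3) and $\|DAm\|\le2$.
* The second contributes at most $124\kappa$, by (2.6) with $M=DAD/4$.
* The third contributes at most $3\kappa\,\mathbb E\|y\|\le3\kappa$, by conditioning on $\xi$ and using (2.5).
* The fourth has the law of $\sum_jx_j(\gamma_j^2-1)$, where the $\gamma_j$ are independent standard normal variables and the $x_j$ are the eigenvalues of $\Gamma^{1/2}A\Gamma^{1/2}$. Here $|x_j|\le1/R$ and $\sum x_j^2\le\|\Gamma\|\operatorname{tr}\Gamma\le1/R$. It contributes at most $3\kappa$.

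The total is $136\kappa=\varepsilon$, so some value of $\zeta$ has the required property. ∎

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $k\ge2$. Suppose that Problem (I) satisfies (i)–(iii) and has at most $k$ inequality constraints and at most $d$ degenerate indices. Then there is a nonempty set $S\subset\Omega_0$ with $\log|S|\le C\Psi(k,d,\delta)$ such that*

$$\max_{\lambda\in S}Q_\lambda(\xi)\ge\frac\delta2\|\xi\|^2\qquad(\xi\in T).\tag{2.7}$$

*Proof.* We may assume that $T\neq\{0\}$. Let $H$ be the subspace of $\operatorname{Ker}G'(x_0)$ on which $f_i'(x_0)$ vanishes for all nondegenerate $i$. Let $H_0\subset H$ be the subspace on which it vanishes for all $i$. For $\xi\in T$ and $\lambda\in\Omega_0$, the nonpositive numbers $\alpha_if_i'(x_0)\xi$ have sum zero. Hence $T\subset H$. Also $T+H_0=T$, and $H_0$ has codimension at most $d$ in $H$.

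Let $\mu$ be a finitely supported probability measure on the unit vectors of $T$. Apply Lemma 2.1 to the forms $Q_i$ and $\|\cdot\|^2$, with $\varepsilon=\delta/8$ and $n=k+2$, repeating a form if necessary. Then $\|\zeta\|^2\ge7/8$. By (iii), some $\lambda\in\Omega_0$ has $Q_\lambda(\zeta)\ge7\delta/8$, and so $\mathbb E_\nu Q_\lambda\ge3\delta/4$. As $Q_\lambda\le1$ on unit vectors, $\nu\{Q_\lambda\ge5\delta/8\}\ge\delta/8$. Therefore

$$\mu\{Q_\lambda\ge5\delta/8\}\ge\frac\delta8e^{-R}.\tag{2.8}$$

We finish by the usual greedy covering. Divide $[-1,1]^{k+1}$ into at most $(17/\delta)^{k+1}$ cubes of side at most $\delta/8$. For each cube that contains $(Q_i(\xi))_i$ for some unit $\xi\in T$, select one such $\xi$. Apply (2.8) to the uniform measure on the selected vectors, put the resulting $\lambda$ into $S$, and discard the vectors with $Q_\lambda\ge5\delta/8$. Repeat until none is left. This gives

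$$|S|\le1+8\delta^{-1}e^R(k+1)\log(17/\delta),$$

and (2.7) follows from the size of the cubes. Finally, $\tau\le t\le C\tau$ and $R\le t(2+\log(2+d/t))$, which gives the stated bound. ∎

## 3. LOWER BOUNDS FOR THE NUMBER OF MULTIPLIERS

We first show how to turn a family of quadratic forms into a problem of type (I).

**LEMMA 3.1.** *Let $V$ be a Euclidean space, and let $q_1,\dots,q_n$ be quadratic forms on $V$ with $|q_i(\xi)|\le\|\xi\|^2$. Let $l_1,\dots,l_d$ ($d\ge0$) be linear forms that are all negative at some common point, and put $T_0=\{\xi:l_j(\xi)\le0\text{ for all }j\}$. Fix some disjoint nonempty subsets of $\{1,\dots,n\}$, called blocks. Let $\Delta$ be the set of probability vectors $\beta\in\mathbb R^n$ that give all blocks the same mass, and write $q_\beta=\sum\beta_iq_i$.*

*Then there is a finite-dimensional problem (I) with a linear objective, $n+d$ inequality constraints of degree at most two and no equality constraint, such that:*

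*a) (i), (ii) and the Mangasarian–Fromovitz condition hold at $x_0=0$, and exactly $d$ indices are degenerate;*

*b) $T=T_0\times\{0\}$, and the forms $Q_\lambda$, $\lambda\in\Omega_0$, are exactly the forms $q_\beta/2$, $\beta\in\Delta$.*

*Proof.* Let $E\subset\mathbb R^n$ be the orthogonal complement of the space of vectors with equal block sums. On $X=V\times E\times\mathbb R$, with variables $(\xi,w,s)$, consider

$$\text{(II)}\qquad\begin{cases}s\to\inf,\\ -s+w_i+\tfrac12q_i(\xi)\le0,& i=1,\dots,n,\\ l_j(\xi)\le0,& j=1,\dots,d.\end{cases}$$

Choose $\xi^\circ$ with all $l_j(\xi^\circ)<0$. Every constraint has a negative derivative in the direction $(\xi^\circ,0,1)$, which is the Mangasarian–Fromovitz condition.

Stationarity in $\xi$, tested on $\xi^\circ$, forces the multipliers of the $l_j$ to vanish. Stationarity in $s$ and $w$ then says that $\alpha_0=1/2$ and $(2\alpha_i)_{i=1}^n\in\Delta$. The set $\Delta$ contains a strictly positive vector $\beta$, so only the last $d$ indices are degenerate.

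A critical direction satisfies $w_i\le s\le0$ for all $i$. Since $\sum\beta_iw_i=0$, this forces $w=0$ and $s=0$. ∎

The next lemma is a standard form of Kashin's theorem [15]. We include its short proof.

**LEMMA 3.2.** *For every integer $h\ge1$, with $h'=1024h$, there is an $h'\times h$ matrix $B$ with entries $\pm1$ such that*

$$\|By\|_2\le6\sqrt{h'}\,\|y\|_2,\qquad\|By\|_1\ge\frac{h'}{32}\|y\|_2\qquad(y\in\mathbb R^h).$$

*Proof.* We use Hoeffding's inequality. For independent random signs $\epsilon_i$ it reads

$$\mathbb P\Big\{\sum a_i\epsilon_i>u\Big\}\le\exp\Big(-\frac{u^2}{2\sum a_i^2}\Big).\tag{3.1}$$

Choose the entries of $B$ to be independent signs. The norm of $B$ is at most twice the maximum of $\langle u,By\rangle$ over $1/4$-nets of the two unit spheres. So the first inequality fails with probability at most $9^{h+h'}e^{-9h'/2}<1/2$.

For a unit vector $y$, the coordinates of $By$ are independent, with second moment $1$ and fourth moment at most $3$. By the Paley–Zygmund inequality, each has modulus at least $1/2$ with probability at least $3/16$. Hoeffding's inequality for the number of such coordinates gives

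$$\mathbb P\{\|By\|_1<h'/16\}\le e^{-h'/128}=e^{-8h}.$$

Take a $1/192$-net of the sphere with at most $385^h$ points. Since $385^he^{-8h}<1/2$, some $B$ satisfies the first inequality and has $\|By\|_1\ge h'/16$ on the net. On the whole sphere we then have $\|By\|_1\ge h'/16-6h'/192=h'/32$. ∎

**DEFINITION 3.1.** *A problem (II) is $(\delta,N)$-hard if it satisfies (iii) and, for every $S\subset\Omega_0$ with $|S|<N$, there is a unit vector $\xi\in T$ such that $Q_\lambda(\xi)\le-\delta$ for all $\lambda\in S$.*

Put $\delta_0=10^{-6}$ and $c_0=10^{-7}$. We make no attempt to optimize these constants.

**LEMMA 3.3.** *For all integers $h,\ell\ge1$ there is a $(\delta_0/\sqrt h,\ e^{c_0h\ell})$-hard problem with $1024h2^\ell+2$ constraints and no degenerate index.*

*Proof.* Put $m=1024h$ and $\varepsilon=1/(1152\sqrt m)$. Let $B$ be the $m\ell\times h\ell$ matrix of Lemma 3.2. Split $By$ into $m$ pieces $(By)_j\in\mathbb R^\ell$. On $V=\mathbb R\times\mathbb R^{h\ell}$, with $\xi=(t,y)$, let the $j$-th block consist of the forms

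$$q_{j,c}(\xi)=\frac{t\,\langle c,(By)_j\rangle}{6\ell\sqrt m}-\varepsilon\|\xi\|^2,\qquad c\in\{\pm1\}^\ell.$$

Add two forms outside the blocks,

$$\tfrac12(t^2-2\|y\|^2),\qquad\tfrac12(\|y\|^2-2t^2).$$

The first term of $q_{j,c}$ is at most $|t|\,\|y\|$ in modulus. So all these forms are bounded in modulus by $\|\xi\|^2$, and Lemma 3.1 applies with $d=0$.

Let $\|\xi\|=1$. If $t^2\notin[1/4,3/4]$, one of the two added forms is at least $1/8$. Otherwise $|t|\,\|y\|\ge1/3$. Choosing the best $c$ in each block and averaging over the blocks then gives

$$\frac{|t|\,\|By\|_1}{6\ell m^{3/2}}-\varepsilon\ge\frac{|t|\,\|y\|}{192\sqrt m}-\varepsilon\ge\varepsilon.$$

Thus $\max_\Delta q_\beta(\xi)\ge\varepsilon\|\xi\|^2$ on $V$.

Now take $t=1/\sqrt2$, and let $y$ have independent random coordinates $\pm(2h\ell)^{-1/2}$. The added forms equal $-1/4$. If $\beta\in\Delta$ is supported on the blocks, then

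$$q_\beta(\xi)=t\langle a,y\rangle-\varepsilon,\qquad a=\frac{B^{\mathsf T}\hat c}{6\ell m^{3/2}},$$

for some $\hat c\in[-1,1]^{m\ell}$. Hence $\|a\|\le m^{-1/2}$, and (3.1) gives

$$\mathbb P\{q_\beta(\xi)>-\varepsilon/2\}\le e^{-\varepsilon^2mh\ell/2}\le e^{-c_0h\ell}.$$

Every form $q_\beta$, $\beta\in\Delta$, is a convex combination of one of this kind and the two added forms. So the same estimate holds for all $\beta\in\Delta$. A union bound over $S$ completes the proof, since $\varepsilon/4\ge\delta_0/\sqrt h$. ∎

In the next construction the degenerate constraints cut out a cone over a product of simplices. A concave term pushes the worst directions to the vertices of this product, where Gaussian rounding is not available.

**LEMMA 3.4.** *For all integers $h,\ell,p\ge1$ there is a $(\delta_0/\sqrt h,\ e^{c_0h\ell p})$-hard problem with $1024hp2^\ell+h\ell2^p$ constraints and $h\ell2^p$ degenerate indices.*

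*Proof.* Let $B$ be the $h'\times h$ matrix of Lemma 3.2, and put $\varepsilon=1/(64\sqrt h)$. We use the indices

$$1\le u\le p,\qquad1\le v\le\ell,\qquad1\le w\le h,\qquad1\le i\le h',\qquad a\in\{\pm1\}^p.$$

Let $V$ be the space of vectors $\xi=(t,(\xi_{vwa}))$ such that $\sum_a\xi_{vwa}=t$ for all $v,w$. Give it the Euclidean norm

$$\|\xi\|^2=t^2+\rho(\xi),\qquad\rho(\xi)=\frac1{h\ell}\sum_{v,w,a}\xi_{vwa}^2.$$

Let $T_0$ be given by the $h\ell2^p$ inequalities $\xi_{vwa}\ge0$, which can all hold strictly. On $T_0$ we have $\rho(\xi)\le t^2$.

There is one block for each pair $(u,i)$. It consists of the forms

$$q_{uic}(\xi)=\tfrac13\big[b_{uic}(\xi)+2(t^2-\rho(\xi))-\varepsilon t^2\big],\qquad c\in\{\pm1\}^\ell,$$

where

$$b_{uic}(\xi)=\frac1{h\ell}\sum_{v,w,a}B_{iw}\,c_v\,a_u\,\xi_{vwa}^2 .$$

There are no other forms. Since $|b_{uic}|\le\rho$, we have $|q_{uic}(\xi)|\le\|\xi\|^2$, and Lemma 3.1 applies.

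Call $\hat\xi\in T_0$ a vertex if $t=1$ and, for each $(v,w)$, one coordinate $\hat\xi_{vwa}$ equals $1$. Denote the corresponding $a$ by $a^{vw}$, and put $y^{uv}=(a^{vw}_u)_w\in\{\pm1\}^h$. Vertices correspond bijectively to families $(y^{uv})$ of sign vectors. At a vertex,

$$\|\hat\xi\|^2=2,\qquad3q_{uic}(\hat\xi)=\frac1{h\ell}\sum_vc_v(By^{uv})_i-\varepsilon.\tag{3.2}$$

Choosing the best $c$ in each block and averaging over the $ph'$ blocks, we obtain

$$3\max_\Delta q_\beta(\hat\xi)=\frac1{p\ell hh'}\sum_{u,v}\|By^{uv}\|_1-\varepsilon\ge\frac1{32\sqrt h}-\varepsilon=\varepsilon.\tag{3.3}$$

Now let $\xi\in T_0$ have $t=1$. Round it to a vertex $\hat\xi$ by choosing a largest coordinate for each $(v,w)$. If this coordinate equals $\pi$, then $\sum_a\xi_{vwa}^2\le\pi$, and

$$\sum_a|\xi_{vwa}^2-\hat\xi_{vwa}^2|\le1-\pi^2+(1-\pi)^2=2(1-\pi)\le2\Big(1-\sum_a\xi_{vwa}^2\Big).$$

Hence $|b_{uic}(\xi)-b_{uic}(\hat\xi)|\le2(1-\rho(\xi))$, which gives $q_{uic}(\xi)\ge q_{uic}(\hat\xi)$. By (3.3) and homogeneity,

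$$\max_\Delta q_\beta(\xi)\ge\frac{\varepsilon t^2}3\ge\frac\varepsilon6\|\xi\|^2\qquad(\xi\in T_0).$$

Finally, fix $\beta\in\Delta$ and choose a vertex uniformly at random. By (3.2), there are vectors $\hat c^{\,uv}\in[-1,1]^{h'}$, depending only on $\beta$, such that

$$3q_\beta(\hat\xi)+\varepsilon=\frac1{p\ell hh'}\sum_{u,v}\langle B^{\mathsf T}\hat c^{\,uv},y^{uv}\rangle.$$

The right side is a linear combination of independent signs. As $\|B^{\mathsf T}\hat c^{\,uv}\|\le6h'$, the squares of its coefficients have sum at most $36/(p\ell h^2)$. By (3.1),

$$\mathbb P\Big\{q_\beta(\hat\xi)>-\frac\varepsilon{12}\|\hat\xi\|^2\Big\}\le e^{-\varepsilon^2p\ell h^2/288}\le e^{-c_0h\ell p}.$$

A union bound over $S$ completes the proof, since $\varepsilon/24\ge\delta_0/\sqrt h$. ∎

**THEOREM 3.1.** *For every $\theta\in(0,1/2)$ there are $c>0$ and $k_0$ with the following property. If $k\ge k_0$, $0\le d\le k$ and $k^{-\theta}\le\delta\le\delta_0$, then there is a $(\delta,\ e^{c\Psi(k,d,\delta)})$-hard problem with at most $k$ constraints and at most $d$ degenerate indices.*

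*Proof.* Put

$$h=\lfloor(\delta_0/\delta)^2\rfloor,\qquad\ell=\lfloor(\tfrac12-\theta)\log_2k\rfloor.$$

Then $h\ge1$, $\delta\le\delta_0/\sqrt h$ and $h2^\ell\le k^{1/2+\theta}$. If $k_0$ is large enough, we therefore have

$$\ell\ge1,\qquad1024h2^\ell\log_2k+2\le k/2,\qquad h\ell\le\tau\le C_\theta h\ell.$$

If $d<4h\ell$, then $\Psi\le\tau\log6$, and Lemma 3.3 gives the result.

Otherwise let $p=\lfloor\log_2(d/(2h\ell))\rfloor$. Then $1\le p\le\log_2k$ and $h\ell2^p\le d/2\le k/2$. So the problem of Lemma 3.4 has at most $k$ constraints and at most $d$ degenerate indices. Moreover $\log(2+d/\tau)\le\log(2+2^{p+2})\le3p$, whence $\Psi\le3C_\theta h\ell p$. ∎

Let $N(k,d,\delta)$ be the least number with the following property: every problem as in Theorem 2.1 has a nonempty set $S\subset\Omega_0$ of at most that size with $\max_SQ_\lambda\ge0$ on $T$. It counts the values that the direction-dependent multiplier of [1, Theorem 4.4] must take on the critical cone in the worst case. Theorems 2.1 and 3.1 give at once:

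**COROLLARY 3.1.** *In the range of parameters of Theorem 3.1,*

$$c\,\Psi(k,d,\delta)\le\log N(k,d,\delta)\le C\,\Psi(k,d,\delta).$$

*In particular, in that range,*

$$N(k,0,\delta)=k^{\Theta(\delta^{-2})},\qquad N(k,k,\delta)=k^{\Theta(\delta^{-2}\log k)},$$

*with constants depending only on $\theta$. For fixed $\delta\le\delta_0$ and $d=d(k)\le k$, the number $N(k,d,\delta)$ is bounded by a polynomial in $k$ if and only if $d=O(\log k)$.*

**Remark.** Theorem 3.1 does not extend to $\theta=1/2$. A vertex of $\Omega_0$ is determined by the support of $\alpha$, so $N\le2^{k+1}$, whereas $\tau=k\log k$ at $\delta=k^{-1/2}$. We do not determine the exact order in the transition near this value of $\delta$.

The following example shows that Theorem 2.1 does not extend to arbitrary norms.

**Example 3.1.** Give $V=\mathbb R\times\mathbb R^m$ the norm $\max(|t|,\|y\|_\infty)$, and use the maximum norm on $X$ in (II). The proof of Lemma 3.1 is unchanged. Take the $m$ blocks $\{\frac12(\pm ty_j-t^2/16)\}$ and, outside the blocks, the forms

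$$\tfrac12(y_j^2-2t^2)\quad(j=1,\dots,m),\qquad\tfrac12(t^2-2\rho),\quad\text{where }\rho=\frac1m\sum_jy_j^2.$$

Let $(t,y)$ be a unit vector. If $\|y\|_\infty\ge2|t|$, one of the first $m$ displayed forms is at least $1/4$. Otherwise $|t|\ge1/2$. If then $\rho\le t^2/4$, the last form is at least $1/16$. If instead $\rho>t^2/4$, then $|t|\,\|y\|_1/m\ge\rho/2\ge t^2/8$, and the best average over the blocks is at least $1/128$.

For $t=1$ and random $y\in\{\pm1\}^m$, the forms outside the blocks equal $-1/2$. By (3.1), $\mathbb P\{q_\beta>-1/64\}\le e^{-m/2048}$ for each $\beta\in\Delta$. So the problem is $(1/256,\ e^{m/2048})$-hard, although it has only $3m+1$ constraints and no degenerate index.

## 4. LOCAL K-FUNCTIONS OF PROBLEM (I)

A function $\varphi$ is a *local K-function* at $x_0$ (see [1], [2]) if, in some neighbourhood of $x_0$:

a) $\varphi(x_0)=f_0(x_0)$;

b) $\varphi(x)\ge\varphi(x_0)$ for admissible $x$;

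c) $\varphi(x)\le f_0(x)$ for all $x$.

Let $\Omega_\eta$ be defined like $\Omega_0$, with stationarity relaxed to $\|\mathcal L'_x(x_0,\lambda)\|\le\eta$. For a nonempty finite set $S$ of exact or approximate multipliers and $\eta\ge0$, put

$$\sigma(x)=\max\{0,f_0(x),\dots,f_k(x)\}+\|G(x)\|,$$

$$\Phi_{S,\eta}(x)=\max_{\lambda\in S}\mathcal L(x,\lambda)+\eta\sigma(x),\qquad\varphi_{S,\eta}=f_0-\frac{\Phi_{S,\eta}}{1+\eta}.$$

These are the functions of [1, Theorems 4.2 and 4.3] with the maximum restricted to $S$, apart from the normalizing factor and the form of the violation measure $\sigma$.

**THEOREM 4.1.** *a) Under the hypotheses of Theorem 2.1 there is $S\subset\Omega_0$ with $\log|S|\le C\Psi(k,d,\delta)$ such that $\varphi_{S,\eta}$ is a local K-function at $x_0$ for every $\eta>0$.*

*b) For each problem given by Theorem 3.1 there is $\eta_0>0$ with the following property. If $S\subset\Omega_{\eta_0}$, $0\le\eta\le\eta_0$, and $\varphi_{S,\eta}$ is a local K-function at $x_0$, then $\log|S|\ge c\Psi(k,d,\delta)$.*

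*Proof.* a) Take $S$ from Theorem 2.1. Apply Hoffman's error bound [16] in $\operatorname{Ker}G'(x_0)$ to the vector $\xi-G^\dagger G'(x_0)\xi$. It gives a constant $C_1>0$ such that

$$\operatorname{dist}(\xi,T)\le C_1\big(\max_i\,(f_i'(x_0)\xi)^++\|G'(x_0)\xi\|\big)\qquad(\xi\in X).\tag{4.1}$$

By (2.7), there is $\varepsilon>0$ such that $\max_SQ_\lambda(\xi)\ge\frac\delta3\|\xi\|^2$ whenever $\operatorname{dist}(\xi,T)\le\varepsilon\|\xi\|$. For such $\xi$, Taylor's formula gives

$$\Phi_{S,\eta}(x_0+\xi)\ge(\delta/6-o(1))\|\xi\|^2.$$

For all other $\xi$, (4.1) gives $\sigma(x_0+\xi)\ge\varepsilon\|\xi\|/C_1-O(\|\xi\|^2)$, while $\mathcal L(x_0+\xi,\lambda)=O(\|\xi\|^2)$ for $\lambda\in S$. Consequently, near $x_0$,

$$\Phi_{S,\eta}(x)\ge\frac\delta8\|x-x_0\|^2.\tag{4.2}$$

This proves condition c), and condition a) is clear.

For admissible $x$ we have $\mathcal L(x,\lambda)\le f_0(x)^+$ and $\sigma(x)=f_0(x)^+$. Hence $\Phi_{S,\eta}(x)\le(1+\eta)f_0(x)^+$. By (4.2), $f_0(x)>0$ for admissible $x\ne x_0$ near $x_0$. For these $x$ it follows that $\varphi_{S,\eta}(x)\ge0$, which is condition b).

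b) Here there is no equality constraint, so multipliers are probability vectors. By compactness, we can choose $\eta_0\in(0,\delta/4]$ so that every point of $\Omega_{\eta_0}$ is within $\ell_1$-distance $\delta/4$ of $\Omega_0$.

Suppose that $\log|S|<c\Psi$. Move each point of $S$ to a nearest point of $\Omega_0$ and apply Theorem 3.1. By (ii), we obtain a unit vector $\xi\in T$ with $\sum_i\alpha_iQ_i(\xi)\le-3\delta/4$ for all $\alpha\in S$.

The data have degree at most two and $\xi$ is critical, so $f_i(s\xi)\le s^2Q_i(\xi)/2$ for all $i$ and all $s>0$. Therefore

$$\Phi_{S,\eta}(s\xi)\le\frac{s^2}2\Big(-\frac{3\delta}4+\eta\Big)<0\qquad(s>0),$$

and condition c) fails in every neighbourhood of $x_0=0$. ∎
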